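# Deciding whether online private release has regret takes exponential time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user releases a randomized time-series in order to hide a correlated private series. Erdogdu and Fawaz cast the design of the randomization as a convex program of size exponential in the horizon T, and asked when online release matches batch release, that is, has no regret. We show that no efficient criterion answers this question, even for time-varying first-order Markov sources over fixed alphabets. For a fixed 0/1 distortion and zero mutual-information leakage, deciding whether some online mapping has no regret is EXP-complete. Its deterministic time complexity is $2^{\Theta(T)}$, with no unproved complexity assumption. The batch optimum of every hard instance is zero, so the difficulty is due to causality. If hard distortion constraints are allowed, the same holds for distinguishing regret 0 from regret 1. We also prove a $2^{\Omega(T)}$ bound for the exact batch problem, which at positive leakage holds for time-varying Hidden Markov Models.**

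## I. Introduction

A device that reports measurements as they arrive must choose each report before it sees the rest of the data. Yet the report may turn out to be correlated with private events that have not happened. Erdogdu and Fawaz [1] formalized this problem by extending the inference framework of [2] to time-series. They showed that their batch and online designs are convex programs with exponentially many variables, and proposed model assumptions as a way to shrink them. They also stated a no-regret theorem for a Hidden Markov Model (HMM). Two questions follow. Does finite memory in the source make the design tractable? And can the no-regret theorem be extended to a usable description of the finite-memory sources that have no regret?

**Contributions:** We answer both questions negatively, for time-varying Markov sources over fixed alphabets and suitably chosen distortions. First, at zero mutual-information leakage, deciding whether the best online mapping has zero regret requires deterministic time $2^{\Omega(T)}$. Solving the full program is therefore optimal up to the constant in the exponent. This holds even when the private samples are independent and the batch optimum is known to be zero. Second, the hardness survives a gap. Tolerating exponentially small distortion and leakage still requires time $2^{\Omega(\sqrt T)}$, and under hard distortion constraints, distinguishing regret 0 from regret 1 requires time $2^{\Omega(T)}$. Third, the exact batch problem also requires time $2^{\Omega(T)}$, and for positive mutual-information budgets it does so within the HMM of [1].

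**Related Work:** Perfect privacy imposes linear constraints on posteriors [3], [4]. Ye, Cho and El Rouayheb [5] noted the exponential size of the resulting program for sequences. They gave a greedy erasure mechanism and proved that choosing its best processing order is NP-hard. Hiding the initial state of a Markov chain admits explicit solutions [5], [6]. Bruno and Vaccaro [7] proved that the nonconvex privacy funnel is NP-hard. Among related convex problems, Wasserstein barycenters are NP-hard [8], and optimal transport from a product distribution is #P-hard [9]. These results exclude fast algorithms only under unproved assumptions, and they do not address the recognition of zero regret. Separations in accuracy between online and offline release are known in differential privacy [10]. We know of no earlier unconditional time lower bound for designing mappings in the framework of [1].

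Our proofs use several known ideas. Linear programs and games specified by circuits can be EXP-complete [11], and three-way transportation problems can express all linear programs [12]. Exponential time can be simulated by games with small memory [13]–[15], whose strategies can be written as flows [16]. We also use Rabin's probabilistic automaton [17], and the fact, familiar from [18], that the signs of a matrix of constant rank can express equality. The new step is to impose exponentially many constraints on an online mapping through a source of bounded memory, although the mapping sees the whole state of that source.

## II. A framework for regret and its computation

We write $X^t=(X_1,\dots,X_t)$. Logarithms are in base 2, and TV is the total variation distance.

### A. Setting

At time $t$, the user observes a private sample $S_t\in\mathcal S$ and a data sample $X_t\in\mathcal X$, and releases $\hat X_t\in\widehat{\mathcal X}$. All alphabets are finite.

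A *Markov source* is one in which the pairs $(S_t,X_t)$ form a first-order Markov chain, with transition matrices that may depend on $t$. The *HMM* of [1] is the special case where $S^T$ is Markov and the $X_t$ are independent given $S^T$, the law of $X_t$ depending only on $(S_{t-1},S_t)$.

**Definition 1.** *A* batch mapping *is a kernel $p(\hat x^T|x^T,s^T)$. It is* online *if it is a product of kernels $p(\hat x_t|x^t,s^t,\hat x^{t-1})$. Equivalently, for each $t$, the marginal $p(\hat x^t|x^T,s^T)$ depends on the source only through $(x^t,s^t)$.*

### B. Privacy metric

As in [1], the leakage at time $t$ must be at most a budget $\epsilon_t$. Leakage is measured either by the mutual information $I(\hat X^t;S^t)$, or by the directed information $\sum_{\tau\le t}I(\hat X^\tau;S_\tau|S^{\tau-1})$. We use mutual information unless stated otherwise. *Perfect privacy* means that all budgets are zero. For mutual information, it says that $\hat X^T$ and $S^T$ are independent.

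### C. Distortion and regret

The distortion of a mapping is $D=\frac1T\sum_t\mathbb E\,d(X_t,\hat X_t)$. We call $\hat x$ *acceptable* for $x$ if $d(x,\hat x)=0$.

**Definition 2.** *Let $D_b$ and $D_o$ be the least distortions of batch and online mappings that meet the budgets. The* regret *is $D_o-D_b$.*

The online scheme of [1] is greedy: each step minimizes the current distortion. Definition 2 allows any online mapping. When $D_b=0$, the two notions lead to the same question. A private online mapping of zero distortion minimizes the distortion at every step, so $D_o=0$ exactly when the ties in the greedy scheme can be broken to give no regret.

### D. Computational model

The alphabets and $d$ are fixed. The input consists of the initial law, the transition matrices and the budgets, all rational. Every hard instance below has an input of $O(T)$ bits. Time bounds are worst-case bounds for deterministic Turing machines. EXP is the class of problems decidable in time $2^{\mathrm{poly}(k)}$ on inputs of length $k$.

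## III. Analysis of the online and batch schemes

### A. Two positive results

**Lemma III.1.** *At perfect privacy, $D_b$ and $D_o$ can be computed exactly in time $2^{O(T)}$ times a polynomial in the input length.*

Indeed, independence and causality are linear constraints on the $2^{O(T)}$ numbers $p(\hat x^T|x^T,s^T)$, so both problems are linear programs. An infinite value of $d$ only forces some variables to vanish.

The next lemma is the zero-leakage case of [1, Theorem III.4].

**Lemma III.2.** *At perfect privacy, every HMM has zero regret.*

To see this, replace an optimal batch mapping by the product of its marginal kernels $p(\hat x_t|x_t,s_{t-1},s_t)$. The distortion is unchanged. Given $S^T$, the new outputs are independent, and their laws do not depend on $S^T$.

### B. Regret under a Markov model

Our main result shows what happens once $X_t$ has memory of its own.

**Theorem III.3.** *There are finite alphabets, a distortion with values in $\{0,1\}$, and constants $\alpha,C>0$ such that the following hold for Markov sources and mutual-information leakage.*

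*(a) Deciding whether the regret at perfect privacy is zero is EXP-complete, and cannot be done in time $O(2^{\alpha T})$.*

*(b) It is EXP-hard, and impossible in time $O(2^{\alpha\sqrt T})$, to distinguish sources with zero regret at perfect privacy from sources on which every online mapping satisfies*
$$D+I(\hat X^T;S^T)\ge 2^{-CT}.$$

*Both lower bounds hold for sources whose private samples are mutually independent and for which $D_b=0$ at perfect privacy.*

Theorem III.3 (proof in appendix) matches Lemma III.1. Any condition that is necessary and sufficient for zero regret on Markov sources takes exponential time to check. Approximating the regret within any multiplicative factor takes exponential time as well.

Hard distortion constraints, which forbid some releases outright [5], [19], correspond to $d=\infty$. With them, the gap becomes as large as the finite distortion values allow.

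**Corollary III.4.** *There are finite alphabets, a distortion with values in $\{0,1,\infty\}$, and $\alpha>0$ such that, for Markov sources at perfect privacy, distinguishing $(D_b,D_o)=(0,0)$ from $(D_b,D_o)=(0,1)$ is EXP-complete and cannot be done in time $O(2^{\alpha T})$.*

### C. The batch scheme

**Theorem III.5.** *There are finite alphabets, a 0/1 distortion and $\alpha,C>0$ with the following property. In each setting below, deciding whether $D_b=0$ is EXP-hard and impossible in time $O(2^{\alpha T})$. Distinguishing $D_b=0$ from $D_b\ge2^{-CT}$ is EXP-hard and impossible in time $O(2^{\alpha\sqrt T})$.*

*(a) Markov sources at perfect privacy, under either leakage metric.*

*(b) HMMs with $X_t=S_t$, under mutual information, with all budgets equal to one positive integer given in the input.*

Part (b) bears on the proof of [1, Theorem III.4], which reduces the batch problem to single-letter problems at all budgets. For mutual information, that reduction needs the inequality
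$$I(\hat X^t;S^t)\ge\sum_{\tau\le t}I(\hat X_\tau;S_\tau|S_{\tau-1})$$
to be tight for product mappings. It need not be. If $S_1=S_2$ is a fair bit, $\hat X_1$ is constant and $\hat X_2=S_2$, the two sides are 1 and 0. Part (b) shows that no other efficiently solvable reformulation can replace this reduction for time-varying HMMs.

## IV. A source that is hard to release online

**Three marginals:** Let $A$ be a finite alphabet and $Z\subseteq A^3$. A word $y\in Z^n$ has three component words $\pi_1y,\pi_2y,\pi_3y\in A^n$. For a law $\nu$ on $Z^n$, let $\nu_i$ be the law of $\pi_iy$. For a law $\mu$ on $A^n$, define
$$\operatorname{gap}(\mu)=\min_\nu\sum_{i=1}^3\mathrm{TV}(\nu_i,\mu).$$

**Lemma IV.1.** *Let $L$ be a language decidable in time $2^{O(k)}$. There are an alphabet $A$, a nonempty $Z\subseteq A^3$, a power of two $g$, and two polynomial-time constructions with the following properties. Each maps an input $w$ of length $k$ to a Markov law $\mu$ on $A^n$. This law is uniform on $2g^n$ words, and its transition probabilities lie in a fixed finite set of rationals. If $w\in L$, then $\operatorname{gap}(\mu)=0$. Moreover:*

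*(i) in the first construction, $n=O(k)$, and $w\notin L$ implies $\operatorname{gap}(\mu)>0$;*

*(ii) in the second, $n=O(k^2)$, and $w\notin L$ implies $\operatorname{gap}(\mu)\ge g^{-n}/4$.*

The proof is in the appendix. We now turn $\mu$ into a source with $T=2n+1$ and $\widehat{\mathcal X}=Z\cup\{\bot\}$. Let $\omega$ be the uniform law on $Z^n$.

**Storing a word in a bit:** Identify $A$ with $\{0,\dots,b-1\}$, and put $\theta(u)=\sum_j u_jb^{j-n-1}\in[0,1)$. Distinct words have values at least $b^{-n}$ apart.

A *register* is a bit that starts at 0. On reading $u_j$, it is kept with probability $1/b$, set to 1 with probability $u_j/b$, and set to 0 otherwise. After it reads $u$, its mean is $\theta(u)$ [17]. We also set
$$\delta=\tfrac13\,b^{-2n}|Z|^{-n}.$$

**Announcement phase ($1\le t\le n$):** The source draws a uniform $\sigma\in\{0,1,2,3\}$ and an independent uniform word $U\in A^n$. The private samples are $S_1=(\sigma,U_1)$ and $S_t=U_t$ for $2\le t\le n$. Two registers $B_1,B_2$ read $U$. If $\sigma\ne0$, the source also generates an independent word
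$$U'\sim\tfrac13\omega_\sigma+\tfrac23\mu$$
letter by letter, and records whether $U'=U$. Every output is acceptable in this phase.

**Release phase ($t=n+j$, $1\le j\le n$):** The private samples are constant. The source generates an independent word $V\sim\omega$, revealing $V_j$ at time $n+j$. At time $n+1$ it also draws a *role*, which stays fixed.

If $\sigma=0$, the role is one of the following, and we set $\Lambda=0$.

| Role | Probability | Acceptable at time $n+j$ |
|---|---|---|
| copy | 1/10 | $V_j$ |
| speak | 1/10 | any letter of $Z$ |
| silent | 4/5 | $\bot$ |

If $\sigma\neq0$, two further registers $B_1',B_2'$ read $\pi_\sigma V$. All four registers use independent randomness. Together with the role, the source draws an independent fair sign $\kappa$. If $\kappa=-1$, only $\bot$ is acceptable. The roles are as follows, and we set $\Lambda=\kappa\lambda$.

| Role | Probability | Charge $\lambda$ | Acceptable if $\kappa=+1$ |
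|---|---|---|---|
| copy | 1/10 | $(B_1'-B_1)(B_2'-B_2)$ | $V_j$ |
| weak | 3/10 | $-\delta$ | anything |
| strong | 3/10 | $-1$ | anything |
| neutral | 3/10 | $0$ | anything if $U'=U$, otherwise $\bot$ |

**Final step ($t=T$):** The private sample is $S_T\in\{\pm1\}$, with conditional mean $\Lambda/3$ given the past. Every output is acceptable.

The sample $X_t$ holds the phase, $\sigma$, the current letters, the mixture component of $U'$, the comparison flag, the registers, the role and the sign. So the source is Markov over alphabets that do not depend on $n$. We let $d$ equal 0 on acceptable pairs and 1 otherwise. Because $\kappa$ is fair, $\mathbb E[\Lambda|\sigma,U]=0$. Hence $S_T$ is a fair sign independent of $(\sigma,U)$, and the private samples are mutually independent.

**How the source works:** Let $Y=(\hat X_{n+1},\dots,\hat X_{2n})$. An online mapping cannot see $S_T$, so it must make the mean of $\Lambda$ vanish on every value of $Y$. In the copy role,
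$$\mathbb E[\lambda\mid\sigma=i,\,U=u,\,V=y]=\big(\theta(\pi_iy)-\theta(u)\big)^2. \tag{1}$$
If $\pi_iy\ne u$, this is positive, and the weak and strong roles can release $y$ while cancelling it. If $\pi_iy=u$, there is nothing to cancel, and only the scarce neutral role can add mass to $y$. This bounds the mass of $\{y:\pi_iy=u\}$. Privacy then forces a single output law to obey all these bounds.

## V. Conclusion

At perfect privacy, an HMM always has zero regret, while recognizing zero regret among Markov sources takes time $2^{\Theta(T)}$. Convexity and finite memory therefore do not suffice for a scalable exact design.

The bounds are worst-case. They use time-varying transitions, large fixed alphabets and purpose-built distortions. The online bounds concern mutual information only. For bounded distortions, our gaps are exponentially small or smaller, so we do not exclude efficient approximation to a fixed additive accuracy. We also leave open whether $\sqrt T$ can be replaced by $T$ in Theorem III.3(b).

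## Appendix A: Proofs

We first put two known simulations in a common form. A *local game* has a finite alphabet $\Gamma$ and a rule $\Phi$. The rule assigns a nonempty subset of $\Gamma$ to a bit and three adjacent symbols. For a configuration $c\in\Gamma^n$, with boundary symbols $c_0=c_{n+1}=\#$, put
$$N(c,r)=\prod_{j=1}^n\Phi(r,c_{j-1},c_j,c_{j+1}).$$
Play starts at a configuration $c^*$. In each round a fair bit $r$ is tossed, and the player then moves from the current $c$ to some $c'\in N(c,r)$. The player wins on returning to $c^*$.

Let $\mathrm{val}$ be the best winning probability. Call $c^*$ *perfect* if some strategy always wins and never moves from the same configuration twice.

**Lemma A.1** (after [13], [14])**.** *For $L$ decidable in time $2^{O(k)}$, there are a local game and two polynomial-time maps $w\mapsto c^*$. Both give a perfect $c^*$ when $w\in L$. The first has $n=O(k)$, and $\mathrm{val}<1$ when $w\notin L$. The second has $n=O(k^2)$, and $\mathrm{val}\le1/2$ when $w\notin L$.*

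*Proof:* We construct two one-tape machines that halt on every branch. Besides deterministic steps, they have steps that write a bit in the scanned cell, either a public coin or a choice of the player.

By [13], $L$ is accepted by an alternating machine in space $O(k)$. Add a step counter so that all branches halt. Give the existential choices to the player, and replace the universal choices by coins. The player can force acceptance if $w\in L$. Otherwise every strategy fails on some branch of a finite tree, so the best acceptance probability is less than 1.

For the second machine, take a deterministic machine for $L$ that runs for $K=2^{O(k)}$ steps on a cyclic tape of length $2^{O(k)}$ and leaves its answer in a fixed cell. Index the pairs (cell, content) by $\{0,1\}^\ell$, where $\ell=O(k)$ and contents include the head state. Let $\mathbb F$ be a field of characteristic two with $16\ell K\le|\mathbb F|=2^{O(k)}$.

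Let $F_\tau$ be the multilinear polynomial over $\mathbb F$ whose Boolean values indicate the contents of the tape at time $\tau$. Let $M$ be the multilinear extension of the predicate saying that three adjacent cell contents produce a given next content. Then
$$F_{\tau+1}(z)=\sum_{z_1,z_2,z_3\in\{0,1\}^\ell}M(z,z_1,z_2,z_3)F_\tau(z_1)F_\tau(z_2)F_\tau(z_3),$$
since both sides are multilinear in $z$ and agree at Boolean points. Both $M$ and $F_0$ can be evaluated by direct summation, storing $O(\ell)$ field elements.

Our machine holds one claim of the form $F_{\tau+1}(z)=\beta$, initially the claim of acceptance at time $K$. It applies the sum-check protocol [15] to the sum above. In each of $3\ell$ rounds, the player supplies a quadratic polynomial for the partial sum in the next variable. The machine checks that its values at 0 and 1 add up to the claimed value, and adopts its value at a random field element as the new claim. This leaves a claim about the summand at one point $(z_1,z_2,z_3)$.

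Let $\gamma$ be the curve of degree at most two that passes through $z_1,z_2,z_3$ at three fixed parameters. The player supplies a polynomial $p$ of degree at most $2\ell$, claimed to equal $F_\tau\circ\gamma$. The machine checks the summand using $p$, draws $\rho\in\mathbb F$, and keeps the claim $F_\tau(\gamma(\rho))=p(\rho)$. It checks the last claim, about $F_0$, directly.

Truthful answers always pass when $w\in L$. Distinct polynomials of degree at most $m$ agree in at most $m$ points. So a false claim becomes true at some stage with probability at most $K(6\ell+2\ell)/|\mathbb F|\le1/2$. The space used is $O(\ell\log|\mathbb F|)=O(k^2)$.

Finally, let each machine keep its input on a separate track, freeze on rejection, and restore its initial configuration on acceptance. The start state is entered at no other time. The usual encoding of configurations gives a local rule, because a choice affects only one cell. No configuration repeats before a machine has finished, since a repetition would give an infinite branch. Giving the two machines disjoint states produces one rule for both. ∎

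### A. Proof of Lemma IV.1

Take the game of Lemma A.1, and pad $\Gamma$ so that $g=|\Gamma|$ is a power of two. Encode $(r,c)\in\{0,1\}\times\Gamma^n$ by the word with letters
$$a_j=(r,c_{j-1},c_j,c_{j+1},f_j),\qquad f_j=\mathbf 1\{c_1\dots c_j=c_1^*\dots c_j^*\}.$$
Let $A$ be the alphabet of such 5-tuples, and let $\mu$ be the law of the encoding of a uniform pair. Each letter is obtained from the preceding one, from $c^*$, and from at most one fresh uniform symbol. Hence $\mu$ is a Markov law of the stated form.

Consider three letters with bits $r_1,r_2,r_3$ and central symbols $m_1,m_2,m_3$. They form an element of $Z$ if $m_1=m_2$ and one of the following holds:

- $r_1\ne r_2$, and $m_3$ is allowed by $\Phi$ applied to the first four entries of the first letter;
- $r_1=r_2$, $m_3=m_1$, and the first letter does not end in $(\#,1)$.

The bit $r$ is constant along an encoding. So three encodings form a word of $Z^n$ exactly when they have one of two forms:
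$$\begin{aligned}\text{move:}\quad&(r,c),\ (1-r,c),\ (r',c'),&&c'\in N(c,r);\\ \text{idle:}\quad&(r,c),\ (r,c),\ (r',c),&&c\ne c^*.\end{aligned}$$

Suppose that $c^*$ is perfect, and fix a strategy witnessing this. Let $p(c)$ be the probability that a move is made from $c$. Let $q(c,r,c')$ be the probability that a move is made from $c$ to $c'$ with bit $r$. The coins are fair and every play is a closed walk, so
$$\sum_{c'}q(c,r,c')=\frac{p(c)}2,\qquad\sum_{c,r}q(c,r,c')=p(c'),\qquad p(c^*)=1.$$
Give each move triple mass $g^{-n}q(c,r,c')/2$, and each idle triple mass $g^{-n}(1-p(c))/4$. Each of the three marginals then gives every encoding mass $g^{-n}/2$. Thus $\operatorname{gap}(\mu)=0$.

For the converse, let $\phi(c)$ be the best probability of reaching $c^*$ from $c$ in zero or more rounds, and put $\phi(c,r)=\max_{c'\in N(c,r)}\phi(c')$. Conditioning on the first round gives
$$\phi(c)-\frac{\phi(c,0)+\phi(c,1)}2=(1-\mathrm{val})\,\mathbf 1\{c=c^*\}. \tag{2}$$
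On encodings, define
$$\psi_1(r,c)=-\tfrac12\phi(c,r),\quad\psi_2(r,c)=-\tfrac12\phi(c,1-r),\quad\psi_3(r,c)=\phi(c).$$
On all other words of $A^n$, set $\psi_i=-1$.

We claim that $\sum_i\psi_i(\pi_iy)\le0$ for all $y\in Z^n$. On a move triple, the sum is $\phi(c')-\phi(c,r)\le0$. On an idle triple, it is zero by (2). If some component is not an encoding, one term equals $-1$, while $\psi_1,\psi_2\le0$ and $\psi_3\le1$.

On the other hand, (2) gives $\sum_i\mathbb E_\mu\psi_i=(1-\mathrm{val})g^{-n}$. Each $\psi_i$ takes values in $[-1,1]$, so $\mathbb E_\mu\psi_i-\mathbb E_{\nu_i}\psi_i\le2\,\mathrm{TV}(\nu_i,\mu)$. Therefore
$$\operatorname{gap}(\mu)\ge\tfrac12(1-\mathrm{val})g^{-n},$$
and Lemma A.1 gives (i) and (ii). ∎

### B. Proof of Theorem III.3

Fix a language $L$ that is decidable in time $2^{O(k)}$, is EXP-hard, and is not decidable in time $O(2^k)$. For instance, take the tagged union of a padded EXP-complete language and a language given by the time hierarchy theorem [20]. Apply Lemma IV.1, and build the source of Section IV.

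Write $\mathbb P_h$ and $\mathbb E_h$ for conditioning on $(\sigma,U)=h$, and put $E_{i,u}=\{y\in Z^n:\pi_iy=u\}$. For $h=(i,u)$ with $i\ne0$, call a source outcome *active* if it accepts letters of $Z$ in the release phase. The active outcomes of the copy, weak, strong and neutral roles have respective probabilities
$$\frac1{20},\qquad\frac3{20},\qquad\frac3{20},\qquad\frac{\omega_i(u)+2\mu(u)}{20}. \tag{3}$$
For a law $\nu$ on $Z^n$, let $Q_\nu$ give mass $(\omega(y)+\nu(y))/10$ to each $y\in Z^n$, and mass $4/5$ to $\bot^n$. The mappings of Steps 1 and 2 output $\bot$ outside the release phase.

*Step 1: $D_b=0$.* We give $Y$ the law $Q_\omega$ conditionally on every value of $S^T$. If $\sigma=0$, let the speak role sample from $\omega$, and let the other roles release their only acceptable word.

If $\sigma\ne0$, conditioning further on $S_T=e$ reweights the earlier source variables by $1+e\Lambda/3\in[2/3,4/3]$. The active copy role releases $V$, and so puts mass at most $\omega(y)/15\le Q_\omega(y)$ on each $y\in Z^n$. The active weak and strong roles have total mass at least $\frac23\cdot\frac3{10}=\frac15=Q_\omega(Z^n)$. They can therefore supply all the missing mass on $Z^n$. Everything else releases $\bot^n$. This mapping is perfectly private and has zero distortion.

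*Step 2: if $\operatorname{gap}(\mu)=0$, then $D_o=0$.* Let $\nu$ have all three marginals equal to $\mu$. If $\sigma=0$, let the speak role sample from $\nu$, so that $Y\sim Q_\nu$.

Now fix $h=(i,u)$ with $i\neq0$. The active copy role releases $V$. To reach $Q_\nu$, each $y\in Z^n$ needs the additional mass
$$m(y)=\frac{\omega(y)+2\nu(y)}{20},\qquad\text{where }\sum_ym(y)=\frac3{20}.$$
On $E_{i,u}$, supply this mass from the active neutral role. By (3), its probability is exactly $\sum_{y\in E_{i,u}}m(y)$.

For $y\notin E_{i,u}$, put $\Delta=\theta(\pi_iy)-\theta(u)$. Since $b^{-2n}\le\Delta^2\le1$ and $\omega(y)=|Z|^{-n}$,
$$\delta\,m(y)\le\frac{\omega(y)\Delta^2}{20}\le m(y).$$
So we can write $m(y)=m'(y)+m''(y)$ with nonnegative terms satisfying
$$\delta\,m'(y)+m''(y)=\omega(y)\Delta^2/20.$$
Supply $m'(y)$ from the active weak role and $m''(y)$ from the active strong role. By (3), neither is exhausted. All unused mass goes to $\bot^n$.

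This mapping is online, because every role other than copy samples its whole word at time $n+1$ with fresh randomness. It has zero distortion. By (1), $\mathbb E_h[\Lambda;Y=y]=0$ for every $y\in Z^n$. The same holds for $y=\bot^n$, since $\mathbb E_h\Lambda=0$. Hence $\mathbb P_h(Y=y,S_T=e)=Q_\nu(y)/2$ for all $h,y,e$, which is perfect privacy.

*Step 3: a converse for every online mapping.* Let Err be the event that some output is unacceptable. Let $Q$ be the law of $Y$, and define
$$\eta=\mathbb P(\mathrm{Err})+\mathrm{TV}(P_{Y,S^T},Q\otimes P_{S^T}),\qquad\eta'=4b^n\eta.$$
Each $h$ has probability $b^{-n}/4$. So $\mathbb P_h(\mathrm{Err})\le\eta'$, and for every set $E$ of words and $e=\pm1$,
$$\big|\mathbb P_h(Y\in E,S_T=e)-Q(E)/2\big|\le\eta'.$$
Because the mapping is online, $\mathbb E_h[S_T;Y\in E]=\frac13\mathbb E_h[\Lambda;Y\in E]$. It follows that
$$|\mathbb P_h(Y\in E)-Q(E)|\le2\eta',\qquad|\mathbb E_h[\Lambda;Y\in E]|\le6\eta'. \tag{4}$$

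Fix some $h_0=(0,u_0)$. Let $\nu$ be the law of $Y$ given $h_0$ and the speak role, with words outside $Z^n$ replaced by a fixed word of $Z^n$. For $E=E_{i,u}$, the copy and speak roles give
$$\mathbb P_{h_0}(Y\in E)\ge\frac{\omega_i(u)+\nu_i(u)}{10}-\eta'. \tag{5}$$

Now take $h=(i,u)$. Let $\beta$ be the probability under $\mathbb P_h$ that $Y\in E$ and the outcome is active with a weak or strong role. Outside Err, inactive outcomes release $\bot^n$ and active copy outcomes release $V$. By (1), the active copy outcomes with $V\in E$ have mean charge zero. Neutral outcomes have no charge, and $|\Lambda|\le1$. Therefore
$$\mathbb E_h[\Lambda;Y\in E]\le\eta'-\delta\beta,$$
and (4) yields $\beta\le7\eta'/\delta$. Adding the contributions of all roles, using (3), gives
$$\mathbb P_h(Y\in E)\le\frac{\omega_i(u)}{20}+\frac{\omega_i(u)+2\mu(u)}{20}+\eta'+\frac{7\eta'}\delta. \tag{6}$$
By (4), the left sides of (5) and (6) differ by at most $4\eta'$. Hence $\nu_i(u)\le\mu(u)+130\eta'/\delta$ for all $i$ and $u$. Summing the positive parts of $\nu_i(u)-\mu(u)$, and then using a union bound and Pinsker's inequality, we obtain
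$$\operatorname{gap}(\mu)\le\frac{1560\,b^{2n}}{\delta}\,\eta\le2^{O(n)}\Big(TD+\sqrt{I(\hat X^T;S^T)}\Big). \tag{7}$$

*Step 4: conclusion.* By Steps 1 and 2 and (7), the regret at perfect privacy is zero if and only if $w\in L$. The first construction of Lemma IV.1 has $T=O(k)$. For small enough $\alpha$, an algorithm running in time $O(2^{\alpha T})$ would decide $L$ in time $O(2^k)$, a contradiction. Together with Lemma III.1, this proves (a).

The second construction has $T=O(k^2)$. If $w\notin L$, then (7) and $\operatorname{gap}(\mu)\ge g^{-n}/4$ give $D+I(\hat X^T;S^T)\ge2^{-CT}$ for a constant $C$. The same argument proves (b). ∎

### C. Proof of Corollary III.4

Take the source used for Theorem III.3(a), and add a time 0. At that time, draw a uniform private sample $S_0=J\in\{1,2\}$ and a fair data bit $R$, independent of each other and of the original source. Include $(J,R)$ in every data sample.

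An output is now a triple $(r_1,r_2,\hat x)$, where $r_1,r_2$ are bits. Its distortion is defined as follows.

- If $r_J\ne R$, it is $\infty$.
- If $r_J=R$ and $r_1\ne r_2$, it is 1.
- If $r_1=r_2=R$, it is 0 when $\hat x$ is acceptable in the original problem, and $\infty$ otherwise. At time 0 every $\hat x$ is acceptable.

Releasing $r_J=R$, $r_{3-J}=1-R$ and $\hat x=\bot$ is online and perfectly private, and has distortion 1. Setting $r_1=r_2=R$ extends any perfectly private zero-distortion mapping of the original problem. Thus $D_b=0$ and $D_o\le1$ always, and $D_o=0$ if $w\in L$.

Consider any perfectly private online mapping of finite distortion. Given $J=j$, the bit $r_j$ is almost surely constant in time. The release is independent of $J$, so both bits are almost surely constant in time. Let $G$ be the event that they are equal at time 0. Then $D=1-\mathbb P(G)$.

Suppose that $\mathbb P(G)>0$. The variables of time 0, including the output, are independent of the original source. Sampling them conditionally on $G$ and then running the mapping gives an online mapping for the original source, of zero distortion. It is perfectly private, because $G$ is a function of the release. So $w\in L$. Consequently $D_o=1$ whenever $w\notin L$, and the argument of Step 4 applies. ∎

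### D. Proof of Theorem III.5

Use the same $L$ and $\mu$, with $T=n$. Let $\sigma$ be uniform on $\{1,2,3\}$, and let $U\sim\mu$ be independent of it. Put $X_t=(\sigma,U_t)$ and $\widehat{\mathcal X}=Z$, with distortion $d((i,a),z)=\mathbf 1\{a\ne\pi_iz\}$.

Consider any mapping. Let $\nu$ be the law of $\hat X^T$, and let $\xi\le TD$ be the probability that $\pi_\sigma\hat X^T\ne U$. For each $i$,
$$\mathrm{TV}(\nu_i,\mu)\le\mathrm{TV}(\nu,P_{\hat X^T|\sigma=i})+\mathbb P(\pi_i\hat X^T\ne U\mid\sigma=i).$$
Summing over $i$ and applying Pinsker's inequality gives
$$\operatorname{gap}(\mu)\le3\Big(\xi+\sqrt{I(\sigma;\hat X^T)}\Big). \tag{8}$$
Conversely, suppose that some $\nu$ has all three marginals equal to $\mu$. Sampling $\hat X^T$ from $\nu$ conditioned on $\pi_\sigma\hat X^T=U$ gives zero distortion and a release independent of $\sigma$.

For (a), let $S_t$ be constant for $t<T$, and let $S_T=\sigma$. Under either metric, perfect privacy says that $I(\sigma;\hat X^T)=0$. So $D_b=0$ if $w\in L$, and $\operatorname{gap}(\mu)\le3TD_b$ in all cases.

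For (b), let $S_t=X_t$, and set every budget to the integer $\epsilon=\log(2g^n)$. Then $H(X^T)=\epsilon+\log3$. If $w\in L$, the mapping above has $H(X^T|\hat X^T)=\log3$. Its total leakage is $\epsilon$, so it meets all the budgets.

For any mapping that meets the budgets, Fano's inequality gives
$$\log3\le H(X^T|\hat X^T)\le H(\sigma|\hat X^T)+h_2(\xi)+\xi\epsilon,$$
where the binary entropy satisfies $h_2(\xi)\le2\sqrt\xi$. Hence $I(\sigma;\hat X^T)\le(2+\epsilon)\sqrt\xi$, and (8) yields
$$\operatorname{gap}(\mu)\le3\big(1+\sqrt{2+\epsilon}\big)(TD_b)^{1/4}.$$

In both settings, $D_b=0$ if and only if $w\in L$. Under the second construction of Lemma IV.1, $w\notin L$ implies $D_b\ge2^{-CT}$ for a constant $C$. The hardness and the time bounds follow as in Step 4. ∎
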